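# A Sharp Privacy Threshold for Publishing Covariances with Discrete Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Publishers of integer data often replace Gaussian noise by discrete Gaussian noise and expect the same privacy. This paper determines when that expectation is justified for the quadratic noise term of a covariance release. Let $E$ be an $n\times p$ discrete Gaussian matrix whose width $\sigma$ grows faster than every power of $\log p$. The law of $E^\top E$ changes abruptly at
$$n_*=p\Big(1+\frac{\log p}{4\log\sigma}\Big).$$
Above $n_*$ it agrees in total variation with the Wishart density on integer matrices. Below $n_*$ the two are asymptotically singular. Privacy changes at the same point. Above $n_*$, the release $X^\top X+E^\top E$ has the same limiting Gaussian differential privacy curve as its continuous counterpart. Below $n_*$ it has no privacy, although the continuous release keeps its guarantee. For records of norm at most $\sqrt p$, the transition occurs at $2p$ noise rows.

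## 1 Introduction

A covariance matrix is a natural object to publish when outside users want to learn a graphical model. Guo et al. [1] study a publisher who perturbs a table $X$ by a noise matrix $E$. Users then work with
$$(X+E)^\top(X+E)=X^\top X+X^\top E+E^\top X+E^\top E. \tag{1}$$
For integer data, they take $E$ to be discrete Gaussian and seek an exact Gaussian differential privacy (GDP) guarantee parallel to the continuous one.

The difficulty is the term $E^\top E$. The proofs in [1] examine one covariance entry at a time and treat this term as post-processing, although it reuses the noise. Its joint law is therefore left open, and I do not rely on the privacy theorems of [1].

A count shows why the joint law matters. The matrix $E$ takes about $\sigma^{np}$ typical values. A Wishart matrix spreads over about $(\sigma^2\sqrt n)^{p^2/2}$ integer points. These numbers cross at $n\approx n_*$, so discrete noise cannot imitate continuous noise below $n_*$. The main result is that this count is the only obstruction.

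There are three contributions.

1. **A sharp privacy threshold** for $X^\top X+E^\top E$, over worst-case tables (Theorem 1).
2. **A local limit theorem for integer Gram matrices** that holds down to the counting bound (Theorem 2). It also describes the full release (1) under a discrete Gaussian graphical model.
3. **An entropy barrier** for every additive integer noise (Theorem 3). It shows that $E^\top E$ becomes private at the smallest entropy at which any such noise can.

**Table 1.** Privacy of $X^\top X+E^\top E$ at the same calibration, as $p\to\infty$.

| Number of noise rows | Continuous noise | Discrete noise |
|---|---|---|
| $(1+\eta)p\le n\le(1-\eta)n_*$ | $\mu$-GDP | no privacy |
| $n\ge(1+\eta)n_*$ | $\mu$-GDP | $\mu$-GDP |

## 2 Related Work

**Private covariance release.** Continuous Wishart noise was studied by Jiang, Xie and Zhang [2] and by Sheffet [3]. Ding et al. [4] analyze Gaussian noise followed by a random rotation, which is equivalent to releasing (1). For noise added directly to query answers, discrete and continuous Gaussians give nearly equal privacy [5]. Theorem 1 shows that this agreement can fail completely for quadratic noise.

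**Discrete Gaussians under linear maps.** The leftover hash lemmas of [6, 7] show that suitable integer linear images of a discrete Gaussian are close to discrete Gaussians. One could try to apply them to a Gram matrix column by column. However, the last column has only about $\sigma^n$ values with which to fill $(\sigma^2\sqrt n)^p$ points. That approach therefore needs about $2n_*$ rows even with an optimal linear lemma.

**Integer Gram matrices.** De Launey and Levin [8] estimate the probability that random sign vectors are pairwise orthogonal. Davis [9] extends their asymptotic formula to $n\gg p^3$. Local–global theorems for quadratic forms [10, 11] concern fixed dimensions and sufficiently large minima. These results treat individual Gram matrices. Theorem 2 treats almost all of them, and allows $n=O(p)$ with entries of polynomial size.

**Methods.** The proof uses the reverse Minkowski theorem [12], the extremal sublattices of Stuhler and Grayson [13], and the classical unfolding of Siegel Eisenstein series. Theorem 3 uses Fourier arguments in the style of Halász [14].

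## 3 Preliminaries

### 3.1 Discrete Gaussians and Wishart Matrices

The discrete Gaussian $D_\Sigma$ gives $y\in\mathbb Z^p$ probability proportional to $e^{-y^\top\Sigma^{-1}y/2}$. Write $\mathrm{Sym}(\mathbb Z)$ and $\mathrm{Sym}(\mathbb R)$ for the symmetric $p\times p$ matrices, with measure $dT=\prod_{i\le j}dT_{ij}$.

Put $\nu=(n-p-1)/2$ and $\Gamma_q(x)=\pi^{q(q-1)/4}\prod_{i=0}^{q-1}\Gamma(x-i/2)$. Define
$$r(T)=\#\{Y\in\mathbb Z^{n\times p}:Y^\top Y=T\},\qquad \bar r(T)=\frac{\pi^{np/2}}{\Gamma_p(n/2)}(\det T)^{\nu}\,\mathbf 1_{T\succ0}.$$
The function $\bar r$ is the density of the image of Lebesgue measure under $Y\mapsto Y^\top Y$. The Wishart density is
$$w(T)=\det(2\pi\Sigma)^{-n/2}\,\bar r(T)\,e^{-\operatorname{tr}(\Sigma^{-1}T)/2}.$$

**Standing assumptions.** Fix $0<\eta<1$ and $K\ge2$. Let $p\to\infty$ with
$$(1+\eta)p\le n\le p^K,\qquad \frac{\log\sigma}{\log\log p}\to\infty,\qquad \sigma^2I\preceq\Sigma\preceq K\sigma^2I .$$
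Note that $\sigma^{n_*}=\sigma^pp^{p/4}$. Constants $c,C>0$ depend only on fixed parameters. A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(p^{-A})$ for every $A$.

### 3.2 Gaussian Differential Privacy

The trade-off function $\mathcal T(P,P')(\alpha)$ is the least type II error of a level-$\alpha$ test of $P$ against $P'$. Let $G_\mu=\mathcal T(\mathcal N(0,1),\mathcal N(\mu,1))$. The *privacy curve* of a mechanism $\mathcal M$ is the pointwise infimum of $\mathcal T(\mathcal M(X),\mathcal M(X'))$ over neighboring tables. The mechanism is $\mu$-GDP if this curve is at least $G_\mu$ [15].

## 4 Threat Model and Privacy Assumptions

A trusted publisher holds $m$ records, the rows of $X$. Each record is an integer vector of Euclidean norm at most $R$. Neighboring tables differ in one whole record, which includes the single-entry changes considered in [1].

The adversary sees the released matrix and knows all parameters and all other records. Its computation is unrestricted. The noise stays secret, and no distribution is assumed for $X$.

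## 5 Methodology

### 5.1 The Privacy Threshold

The publisher draws $n$ independent rows from $D_{\sigma^2I}$, forming $E$. It appends them to the table and releases the Gram matrix
$$\mathcal M(X)=X^\top X+E^\top E .$$
This is (1) without its cross terms. The output is integral and positive semidefinite. Let $\mathcal M_{\mathbb R}$ be the same mechanism with $\mathcal N(0,\sigma^2I)$ rows.

**Theorem 1 (Privacy threshold).** *Fix $\mu>0$ and suppose that $\sigma^2=R^2/(\mu\sqrt{n-p})$. The following limits hold pointwise on $(0,1)$.*

*(a) The privacy curve of $\mathcal M_{\mathbb R}$ tends to $G_\mu$.*

*(b) If $n\ge(1+\eta)n_*$, the privacy curve of $\mathcal M$ tends to $G_\mu$.*

*(c) If $n\le(1-\eta)n_*$, the privacy curve of $\mathcal M$ tends to $0$.*

See Appendix A.1. Part (a) is a routine calculation, included for comparison.

For $R=\sqrt p$ and $n\asymp p$, the calibration gives $\sigma\asymp p^{1/4}$, so $n_*\sim2p$. With $1.9p$ noise rows, continuous noise is private and discrete noise is not. With $2.1p$ rows, their limiting curves coincide.

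### 5.2 The Law of the Published Matrix

**Theorem 2 (Discrete Wishart law).** *Let $Y$ have $n$ independent rows from $D_\Sigma$, and let $P(T)=\Pr[Y^\top Y=T]$. Sums are over $T\in\mathrm{Sym}(\mathbb Z)$. Then $\sum_Tw(T)=1+\mathrm{negl}$, and:*

*(a) If $n\ge(1+\eta)n_*$, then $\sum_T|P(T)-w(T)|$ is negligible.*

*(b) If $n\le(1-\eta)n_*$, then $\sum_{T:\,P(T)>0}w(T)$ is negligible.*

See Appendix A.2.

The theorem also covers the unmodified release (1) when the records are independent draws from $D_{\Sigma_0}$ with $\Sigma_0\asymp\sigma^2I$. The rows of $X+E$ are then negligibly close to $D_{\Sigma_0+\sigma^2I}$, by the convolution theorem for discrete Gaussians [16].

Since $P/w=(1+\mathrm{negl})\,r/\bar r$, there is an arithmetic consequence.

**Corollary 1.** *Draw $T\in\mathrm{Sym}(\mathbb Z)$ with probability proportional to $w(T)$. Except with negligible probability, $r(T)=(1+\mathrm{negl})\,\bar r(T)$ in case (a), and $r(T)=0$ in case (b).*

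Thus $n_*$ is also the threshold for such a quadratic form to be a sum of $n$ squares of integer linear forms.

### 5.3 An Entropy Barrier for Integer Noise

Being far from the Wishart law does not by itself rule out privacy. The next theorem does.

**Theorem 3.** *Let $p,R\to\infty$. Let $W$ be any random element of $\mathrm{Sym}(\mathbb Z)$ that lies, with probability $1-o(1)$, in a fixed set of size at most $R^{(1-\eta)p^2}$. Then there are $x,x'\in\mathbb Z^p$ of norm at most $R$ such that*
$$d_{\mathrm{TV}}\big(W+xx^\top,\;W+x'x'^\top\big)\to1 .$$

See Appendix A.3.

## 6 Privacy–Utility Trade-off for Graph Estimation

Let $S=X^\top X/m$, and let $\bar\sigma^2$ be the variance of one noise entry. Following the bias correction of [1], a user forms
$$\widehat S=(\mathcal M(X)-n\bar\sigma^2I)/m .$$
Then $\mathbb E\widehat S=S$. The graphical lasso objective
$$J(\Theta;S)=\log\det\Theta-\operatorname{tr}(S\Theta)-\lambda\|\Theta\|_1$$
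is affine in $S$, so it is also estimated without bias.

The noise entries are independent and $\sigma$-subgaussian. By Bernstein's inequality, with probability at least $1-1/p$, every entry of $\widehat S-S$ is at most $C\sigma^2\sqrt{n\log p}/m$ in absolute value. At the calibration of Theorem 1, this gives
$$|J(\Theta;\widehat S)-J(\Theta;S)|\le \frac{CR^2\sqrt{\log p}}{\mu m}\,\|\Theta\|_1\quad\text{for all }\Theta .$$
The bound holds on both sides of $n_*$. Moving above the threshold therefore restores privacy without changing the order of this error bound.

## 7 Conclusion

Quadratic discrete Gaussian noise behaves like continuous noise as soon as it has enough possible values. The same threshold separates the continuous privacy guarantee from no privacy.

The results are asymptotic, and the attack in Theorem 3 is not claimed to be efficient. For the release (1) with its cross terms, Theorem 2 gives the law under a discrete Gaussian data model. I have not determined the privacy threshold of that release on worst-case tables.

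## Appendix A: Mathematical Proofs

### A.1 Proof of Theorem 1

The proof uses Theorems 2 and 3 and the following lemma.

**Lemma 1.** *Uniformly in $\Delta\in\mathrm{Sym}(\mathbb R)$, one has $\sum_{T\in\mathrm{Sym}(\mathbb Z)}w(T+\Delta)=1+\mathrm{negl}$.*

*Proof.* Order the $p(p+1)/2$ coordinates. Let $\lambda_i$ be Lebesgue measure in the first $i$ coordinates and counting measure on the shifted integers in the others. Put $Z_i=\int w\,d\lambda_i$. Then $Z_0$ is the sum in question, and the last $Z_i$ equals $1$.

Each $\lambda_i$ is invariant under integer translations. For $t=\lceil\sigma^2\rceil$ and $T\succ0$,
$$w(T+te_je_j^\top)\ge e^{-1}w(T)\big(1+t(T^{-1})_{jj}\big)^\nu .$$
Let $k=\lceil\log p\rceil<\nu$. Integration and Bernoulli's inequality give
$$\int w(T)\big(1+\nu\sigma^2(T^{-1})_{jj}/k\big)^k\,d\lambda_i\le eZ_i. \tag{2}$$

Let $U$ be the symmetric basis matrix of coordinate $(j,l)$. Near $z=0$,
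$$w(T+zU)=w(T)\det(I+zT^{-1}U)^\nu e^{-z\operatorname{tr}(\Sigma^{-1}U)/2}.$$
The matrix $T^{-1}U$ has at most two nonzero eigenvalues. Each has modulus at most $b=(T^{-1})_{jj}+(T^{-1})_{ll}$. The Leibniz rule gives
$$|\partial_U^kw|\le w\,(2\nu b+\sigma^{-2})^k.$$

On each coordinate line, $w$ is $C^k$ because $\nu>k$. By Poisson summation, its sum over a shifted copy of $\mathbb Z$ differs from its integral by at most $\int|\partial_U^kw|$. With (2), this yields
$$|Z_{i-1}-Z_i|\le2e(4k/\sigma^2)^kZ_i.$$
The factor is negligible, and there are at most $p^2$ steps. ∎

**Parts (a) and (b).** Take any sequence of neighbors whose differing records are $x,x'$. Set
$$\Delta=xx^\top-x'x'^\top,\qquad v_p=\|\Delta\|_F^2/(4\nu\sigma^4).$$
Since $\|\Delta\|_F^2\le2R^4$, we have $v_p\le\mu^2+o(1)$. Equality holds in the limit for $x=\lfloor R\rfloor e_1$ and $x'=\lfloor R\rfloor e_2$. It therefore suffices to show that the trade-off function tends to $G_{\sqrt v}$ whenever $v_p\to v$.

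For fixed real $t$, let $\mathbb Q_t$ be the law on $\mathrm{Sym}(\mathbb Z)$ proportional to $w(T-t\Delta)$. By Theorem 2(a), after a common translation the two output laws are negligibly close to $\mathbb Q_0$ and $\mathbb Q_1$.

Under $\mathbb Q_t$, put $A=T-t\Delta$. For a unit vector $u$, let $z=2\nu\sigma^2u^\top A^{-1}u$. By Lemma 1, both ratios
$$\frac{w(A\pm\sqrt\nu\,\sigma^2uu^\top)}{w(A)}=\Big(1\pm\frac z{2\sqrt\nu}\Big)_+^{\nu}e^{\mp\sqrt\nu/2}$$
have expectation at most $1+o(1)$. Markov's inequality for the two signs gives $z=1+O_P(\nu^{-1/2})$. By polarization, the compression of $2\nu\sigma^2A^{-1}$ to $\mathrm{span}(x,x')$ is $I+O_P(\nu^{-1/2})$.

Also $\|\Delta\|=O(\sigma^2\sqrt\nu)$. Taylor expansion of $\log\det$ therefore gives, for each fixed $h$,
$$\log\frac{w(A-h\Delta)}{w(A)}=h\xi-\frac{h^2v}2+o_P(1),\qquad \xi=\operatorname{tr}\Big[\Big(\frac I{2\sigma^2}-\nu A^{-1}\Big)\Delta\Big]=O_P(1).$$

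Apply this under $\mathbb Q_0$ with $h=t$, and under $\mathbb Q_t$ with $h=-t$. The log-likelihood ratio is tight under both laws, so they are mutually contiguous. By Le Cam's first lemma, every subsequential limit of $\xi$ under $\mathbb Q_0$ satisfies $\mathbb Ee^{t\xi-t^2v/2}=1$ for all $t$. That limit is therefore $\mathcal N(0,v)$.

The Neyman–Pearson lemma now gives the limit $G_{\sqrt v}$, proving (b). Replacing sums by integrals proves (a).

**Part (c).** With probability $1-o(1)$, we have $\|E\|_F^2\le Cnp\sigma^2$. At most $(C\sigma)^{np}$ integer matrices satisfy this bound. The calibration gives $R^p\ge c^p\sigma^{n_*}$. Hence $(C\sigma)^{np}\le R^{(1-\eta/2)p^2}$ for large $p$, and Theorem 3 applies. ∎

### A.2 Proof of Theorem 2

The main step is a sharp bound on the number of pairs of integer matrices with the same Gram matrix. It needs some lattice facts and two lemmas.

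**Lattice facts.** Write $\det L$ for the covolume of a lattice $L$ in its span, with $\det\{0\}=1$. Write $L^*$ for the dual lattice and put $\rho(L)=\sum_{x\in L}e^{-\pi|x|^2/2}$. A sublattice is *primitive* if it contains every lattice point of its span. Quotients carry the quotient Euclidean norm.

The following are standard.

- Translating a lattice does not increase its Gaussian sum.
- Widening the Gaussian by a factor $s\ge1$ multiplies the sum by at most $s^{\operatorname{rank}L}$.
- Sublattices satisfy $\det(F\cap F')\det(F+F')\le\det F\det F'$ [13].

The first two follow from Poisson summation.

The reverse Minkowski theorem [12] states the following. If $L$ has rank $d$ and every sublattice has determinant at least $1$, then
$$\sum_{x\in L}e^{-\pi t^2|x|^2}\le\tfrac32,\qquad t=10(\log d+2).$$

Put $\tau=\sigma^{\eta/12}$, which exceeds every fixed power of $\log p$. Rescaling gives two consequences for lattices of rank $d\le2p$.

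- **(R1)** If every rank-$i$ sublattice has determinant at least $\tau^i$, then $\rho(L)\le1+e^{-\tau^2}$. This also uses that nonzero vectors have length at least $\tau$.
- **(R2)** If every rank-$i$ sublattice has determinant at least $\tau^{-i}$, then $\rho(L)\le\tau^{3d/2}$.

Let $\mathcal B_{q,k}$ be the space of real $(q+k)\times q$ matrices whose top $q\times q$ block is symmetric. For rational $B\in\mathcal B_{q,k}$, let $\iota(B)$ be the index in $\mathbb Z^q$ of $\{u\in\mathbb Z^q:Bu\in\mathbb Z^{q+k}\}$.

**Lemma 2.**

*(i) Modulo integer matrices, at most $\iota^{q+k+2}$ matrices $B$ have $\iota(B)=\iota$.*

*(ii) If $s\ge d+3$, then $\sum_M(\det M)^{-s}\le C^{ld}$, where $M$ ranges over the primitive rank-$l$ sublattices of $\mathbb Z^d$. The same bound holds with $\mathbb Z^d$ replaced by any rank-$d$ sublattice of $\mathbb Z^p$.*

*Proof.* There are at most $\iota$ abelian groups $\mathcal A$ of order $\iota$. For each, at most $\iota^q/|\mathrm{Aut}\,\mathcal A|$ sublattices of $\mathbb Z^q$ have quotient $\mathcal A$.

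Moreover, $|\mathrm{End}\,\mathcal A|\le\iota\,|\mathrm{Aut}\,\mathcal A|$. Indeed, modulo its radical, $\mathrm{End}\,\mathcal A$ is a product of matrix rings over prime fields. Their sizes $m_i$ sum to at most $\log_2\iota$, and at least a $2^{-m_i}$ fraction of each ring is invertible.

(i) Fix the sublattice, with quotient $\mathcal A$. Modulo integers, the top block of $B$ is a bilinear map $\mathcal A\times\mathcal A\to\mathbb Q/\mathbb Z$. There are $|\mathrm{End}\,\mathcal A|$ such maps. Each of the other $k$ rows is one of the $\iota$ characters of $\mathcal A$. Multiplying the counts proves (i).

(ii) Choose $l$ coordinates on which a basis of $M$ has its largest minor, of absolute value $\iota\le\det M$. Over these coordinates, the span of $M$ is the graph of a rational matrix. By Cramer's rule its entries lie in $[-1,1]$.

The projection of $M$ has index $\iota$ in $\mathbb Z^l$, which leaves at most $\iota^{l+1}$ choices. Each of the $d-l$ rows of the matrix then has $\iota$ choices modulo integers. Each entry has at most three lifts to $[-1,1]$. For $l\ge1$ the sum is therefore at most
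$$\binom dl3^{ld}\sum_{\iota\ge1}\iota^{d+1-s}\le C^{ld}.$$
For $l=0$ it equals $1$.

For the last assertion, project injectively onto $d$ coordinates and take primitive closures in $\mathbb Z^d$. This map is injective on primitive sublattices and does not increase determinants. ∎

Define
$$I_q(s)=\int_{\mathcal B_{q,0}}\det(I+\theta^2)^{-s/2}d\theta,\qquad I_{q,k}=\int_{\mathcal B_{q,k}}\det(I+\Delta^\top\Delta)^{-n/2}d\Delta .$$
Both equal $1$ when $q=0$.

**Lemma 3.** *If $q+k+j=p$ with $q,k,j\ge0$, then $I_{q,k}\le(C^np^{p/4})^{k+2j}I_p(n)$.*

*Proof.* The classical matrix Cauchy integrals [17] give
$$I_q(s)=2^{q-qs}(2\pi)^{q(q+1)/2}\,\frac{\Gamma_q(s-\frac{q+1}2)}{\Gamma_q(s/2)^2}\quad(s>q),$$
$$I_{q,k}=I_q(n-k)\,\pi^{kq/2}\,\frac{\Gamma_q(\frac{n-k}2)}{\Gamma_q(\frac n2)} .$$
For the second identity, write the bottom block as $\Xi(I+\Delta_1^2)^{1/2}$, where $\Delta_1$ is the top block, and integrate over $\Xi$.

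Every gamma argument needed lies in $[cn,n]$. There $\Gamma(x+\frac12)/\Gamma(x)\asymp\sqrt n$ and $\Gamma(x)=n^xe^{O(n)}$. Consequently,
$$I_{q,k}\le(C/n)^{kq/2}I_q(n-k),\qquad I_q(n-k)\le C^{kn}I_q(n),$$
$$I_i(n)\le C^nn^{i/2}I_{i+1}(n)\quad(0\le i<p).$$
After combining these bounds, the exponent of $n$ is
$$\tfrac12\sum_{i=q}^{p-1}i-\tfrac12kq\le\tfrac14(k+2j)p.$$
Finally, $n^p\le e^np^p$. ∎

**Proposition 1 (Collision bound).** *Suppose $n\ge(1+\eta)n_*$. Uniformly over $c\sigma^{-2}I\preceq Q\preceq C\sigma^{-2}I$,*
$$\sum_Tr(T)^2e^{-2\pi\operatorname{tr}QT}\le(1+\mathrm{negl})\int\bar r(T)^2e^{-2\pi\operatorname{tr}QT}\,dT. \tag{3}$$

*Proof.* **Step 1: Fourier transform.** Put
$$g=(\det Q)^{1/2},\qquad \mathbb T=\mathrm{Sym}(\mathbb R)/\mathrm{Sym}(\mathbb Z),\qquad \vartheta(\theta)=\sum_{y\in\mathbb Z^p}e^{-\pi y^\top(Q-i\theta)y}.$$
By Parseval's identity, the sum and the integral in (3) are respectively
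$$2^{-p}\int_{\mathbb T}\sum_{d\in\{0,1\}^p}|\vartheta(\theta+\operatorname{diag}d)|^{2n}\,d\theta\qquad\text{and}\qquad2^{-p}g^{p+1-2n}I_p(n). \tag{4}$$

Let $L=L_\theta$ be $\mathbb Z^{2p}$ with the norm
$$|(u,v)|^2=u^\top Qu+(v-\theta u)^\top Q^{-1}(v-\theta u).$$
Expand $|\vartheta|^2$ over pairs $y,y'$. Fix $u=y-y'$ and apply Poisson summation to the midpoint. This gives
$$|\vartheta(\theta+\operatorname{diag}d)|^2=2^{-p/2}g^{-1}\sum_{x\in L}\chi_d(x)e^{-\pi|x|^2/2},\qquad\chi_d(u,v)=(-1)^{u\cdot(v+d)}. \tag{5}$$

**Step 2: An extremal sublattice.** The isometry $(u,v)\mapsto(Q^{1/2}u,Q^{-1/2}(v-\theta u))$ carries the unimodular form
$$\omega((u,v),(u',v'))=u\cdot v'-u'\cdot v$$
to the standard symplectic form. So $\det L=1$, and $\omega$ identifies $L$ isometrically with $L^*$. For a primitive sublattice $F$, its $\omega$-orthogonal complement $F^\perp$ therefore satisfies
$$\det F^\perp=\det F,\qquad L/F^\perp\cong F^*\ \text{isometrically}.$$

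Choose a sublattice $F$ minimizing $\tau^{\operatorname{rank}F}\det F$. It is primitive. Comparison with $\{0\}$ gives $\det F\le1$.

This $F$ is isotropic, meaning $F\subseteq F^\perp$. To see this, put $F_0=F\cap F^\perp$. Since $F+F^\perp$ has finite index in $F_0^\perp$,
$$(\det F_0)^2\le\det F_0\,\det(F+F^\perp)\le(\det F)^2.$$
Minimality and $\tau>1$ force $F_0=F$. Write $\operatorname{rank}F=p-k$.

Comparing $F$ with its sublattices shows that $F^*$ satisfies (R1). Comparing it with lattices containing it shows that $F^\perp/F$ satisfies (R2). With $\epsilon=e^{-\tau^2}$, we obtain
$$\rho(F^*)\le1+\epsilon,\qquad\rho(F^\perp/F)\le\tau^{3k}. \tag{6}$$

Associate with $F$ the following lattices in $\mathbb Z^p$:
$$\Lambda=\{u:(u,v)\in F\text{ for some }v\},\qquad N=\{v:(0,v)\in F\},\qquad M=\{v:v\cdot\Lambda=0\}.$$
Both $M$ and $N$ are primitive, and isotropy gives $N\subseteq M$. Let $q=\operatorname{rank}\Lambda$ and $j=\operatorname{rank}N$. Then $q+k+j=p$ and $\operatorname{rank}M=k+j$. Let $\iota$ be the index of $\Lambda$ in its primitive closure.

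**Step 3: A pointwise bound.** We have
$$\chi_d(x+f)=\chi_d(x)\chi_d(f)(-1)^{\omega(x,f)}.$$
Since $F$ is isotropic, the map $f\mapsto\chi_d(f)(-1)^{\omega(x,f)}$ is a character of $F$. Represent it by $h\in\frac12F^*$.

By Poisson summation along $F$, the contribution of $x+F$ to the sum in (5) has modulus at most
$$\frac{2^{(p-k)/2}}{\det F}\,e^{-\pi|\bar x|^2/2}\sum_{\zeta\in F^*+h}e^{-\pi|2\zeta|^2/2},$$
where $\bar x$ is the image of $x$ in $L/F$. Since $2\zeta\in F^*$, the last sum is at most $1+\epsilon$. It is at most $\epsilon$ if the character is nontrivial.

By (6), the weights $e^{-\pi|\bar x|^2/2}$ sum to at most $\tau^{3k}$ over $F^\perp/F$. They sum to at most $\epsilon\tau^{3k}$ over the rest of $L/F$, by the translation bound and $L/F^\perp\cong F^*$. For $x\in F^\perp$, the character is $\chi_d|_F$. Hence
$$|\vartheta(\theta+\operatorname{diag}d)|^2\le\frac{\tau^{3k}}{g\det F}\cdot\begin{cases}(1+\epsilon)^2&\text{if }\chi_d|_F=1,\\3\epsilon&\text{otherwise.}\end{cases}$$

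At most $|\mathrm{Hom}(\mathbb Z^p/\Lambda,\mathbb Z/2)|\le2^{k+j}\iota$ vectors $d$ fall in the first case. Also $(1+\epsilon)^{2n}+2^p(3\epsilon)^n=1+\mathrm{negl}$. Therefore
$$\sum_d|\vartheta(\theta+\operatorname{diag}d)|^{2n}\le(1+\mathrm{negl})\,2^{k+j}\iota\,\tau^{3kn}(g\det F)^{-n}. \tag{7}$$
We bound the right side by its sum over all primitive isotropic $F$ with $\det F\le1$ in $L_\theta$.

**Step 4: Unfolding.** Fix $(M,N)$. Let $h_M,h_N$ be their determinants for the form $Q^{-1}$. Let $H_M,H_N$ be their Euclidean determinants.

Make a unimodular change of basis in $u$, and the dual change in $v$, so that $M$ and $N$ are spanned by the last $k+j$ and the last $j$ coordinate vectors. This preserves $g$ and Haar measure on $\mathbb T$. Let $Q_1,Q_2$ be the leading blocks of the transformed $Q$, of sizes $q$ and $q+k$. Jacobi's complementary minor identity gives
$$\det Q_1=(gh_M)^2,\qquad\det Q_2=(gh_N)^2.$$

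The primitive isotropic lattices with this pair $(M,N)$ are exactly
$$F_B=\{(u,v)\in\mathbb Z^{2p}:u_{>q}=0,\ v_{\le q+k}=Bu_{\le q}\},$$
for rational $B\in\mathcal B_{q,k}$. The index $\iota$ equals $\iota(B)$. Let $\theta^\circ$ be the upper left $(q+k)\times q$ corner of $\theta$. Taking the quotient by $\{0\}\times N$ gives
$$\det F_B=\iota\,h_N\det(Q_1+\Delta^\top Q_2^{-1}\Delta)^{1/2},\qquad\Delta=\theta^\circ-B.$$
Since $h_N\ge1$, the condition $\det F_B\le1$ implies
$$h_M\le1/g. \tag{8}$$
From now on we retain only this restriction.

Summing over the integer translates of $B$ turns the integral over $\mathbb T$ into an integral over $\Delta\in\mathcal B_{q,k}$. Write $Q_2=R_2^\top R_2$ with $R_2$ upper triangular, and let $R_1$ be its leading $q\times q$ block. The substitution $\Delta=R_2^\top\Delta'R_1$ preserves $\mathcal B_{q,k}$ and has Jacobian $(gh_M)^{k+1}(gh_N)^q$. Thus
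$$\int(\det F_B)^{-n}d\Delta=\iota^{-n}h_N^{q-n}h_M^{k+1-n}g^{p+1-j-n}I_{q,k}.$$

By (4) and (7), the ratio of the sum to the integral in (3) is at most $1+\mathrm{negl}$ times
$$\sum_{k,j}\ \sum_{\substack{N\subseteq M\\h_M\le1/g}}\ \sum_{B\bmod\mathbb Z}2^{k+j}\tau^{3kn}\,\iota(B)^{1-n}\,h_N^{q-n}h_M^{k+1-n}g^{-j}\,\frac{I_{q,k}}{I_p(n)}. \tag{9}$$

**Step 5: Summation.** Only the zero class has $\iota(B)=1$. Lemma 2(i) gives
$$\sum_{B\bmod\mathbb Z}\iota(B)^{1-n}\le1+\sum_{\iota\ge2}\iota^{p+3-n}=1+\mathrm{negl}.$$
In particular, the terms of (9) with $k=j=0$ total $1+\mathrm{negl}$.

For the other terms, use (8) together with
$$h_M\ge(c\sigma)^{k+j}H_M,\qquad h_N\ge(c\sigma)^jH_N,\qquad g^{-1}\le(C\sigma)^p.$$
These give
$$h_N^{q-n}h_M^{k+1-n}g^{-j}\le h_N^{q-n}h_M^{1-n}g^{-k-j}\le\big(C^n\sigma^{p+1-n}\big)^{k+2j}H_N^{q-n}H_M^{1-n}.$$

Apply Lemma 2(ii) first to $N\subseteq M$ and then to $M\subseteq\mathbb Z^p$. Its hypotheses hold because $n-q\ge k+j+3$ and $n-1\ge p+3$. By Lemma 3, the terms with a given $(k,j)\ne(0,0)$ total at most
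$$\big(C^n\tau^{3n}\sigma^{p+1-n}p^{p/4}\big)^{k+2j}=\big(C^n\sigma^{\,n_*+1-n+\eta n/4}\big)^{k+2j}.$$
Since $n-n_*\ge\eta n/2$ and $\sigma\to\infty$, this is at most $e^{-n(k+2j)}$ for large $p$. The sum over $(k,j)\ne(0,0)$ is negligible. ∎

**Proof of Theorem 2(a).** Lemma 1 gives $\sum_Tw(T)=1+\mathrm{negl}$. It remains to turn Proposition 1 into a chi-square bound. This is possible because $1/\bar r$ is a positive mixture of exponentials.

First we control the least eigenvalue of $Y^\top Y$. By Poisson summation, the normalizing constant of $D_\Sigma$ is $(1+\mathrm{negl})\det(2\pi\Sigma)^{1/2}$ whenever $\Sigma\succeq c\sigma^2I$. The translation bound gives $\mathbb Ee^{b\cdot y}\le e^{b^\top\Sigma b/2}$. The standard subgaussian matrix bound then gives $\|Y\|\le C_0\sigma\sqrt n$, with $C_0\ge1$, except with negligible probability.

For a unit vector $u$ and fixed $0<a<1$, comparing normalizing constants gives
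$$\mathbb E\,e^{-(y\cdot u)^2/(2a^2\sigma^2)}\le2a,\qquad\text{so}\qquad\Pr\big[|Yu|\le a\sigma\sqrt n\big]\le(4a)^n.$$
Take a union bound over an $a/(2C_0)$-net of the sphere, of size at most $(6C_0/a)^p$. Since $n\ge(1+\eta)p$, a small fixed $a$ yields
$$Y^\top Y\succeq cn\sigma^2I \tag{10}$$
except with negligible probability.

For $T\succ0$, draw $A\in\mathbb R^{(n-p-1)\times p}$ with density proportional to $e^{-\operatorname{tr}(A^\top AT)}$. Put $\kappa(T)=\Pr[\|A\|\le C_1/\sigma]$. Set $\kappa(T)=0$ for all other $T$.

If $C_1$ is large enough, then $\kappa=1-\mathrm{negl}$ on the event (10). Hence $\sum_T\kappa P=1-\mathrm{negl}$. Evaluating the Gaussian normalizing constant gives
$$\frac{\kappa(T)}{\bar r(T)}=c_{n,p}\int_{\|A\|\le C_1/\sigma}e^{-\operatorname{tr}(A^\top AT)}\,dA,$$
where $c_{n,p}$ does not depend on $T$.

For each such $A$, Proposition 1 applies with $2\pi Q=\frac12\Sigma^{-1}+A^\top A$. Integrating (3) over $A$ gives
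$$\sum_{T\succ0}\kappa P^2/w\le(1+\mathrm{negl})\int\kappa w\,dT\le1+\mathrm{negl}.$$
Consequently,
$$\sum_{T\succ0}\kappa\,\frac{(P-w)^2}w=\sum\kappa\frac{P^2}w-2\sum\kappa P+\sum\kappa w$$
is negligible. By Cauchy–Schwarz, so is $\sum\kappa|P-w|$. Finally,
$$\sum(P-w)_+\le\sum\kappa|P-w|+\sum(1-\kappa)P,$$
and $\sum|P-w|=2\sum(P-w)_++\sum w-1$. ∎

**Proof of Theorem 2(b).** Displaying the dependence on $\Sigma$,
$$w_\Sigma(T)=2^{np/2}e^{-\operatorname{tr}(\Sigma^{-1}T)/4}\,w_{2\Sigma}(T).$$
By Lemma 1 for $2\Sigma$, the integer matrices with $\operatorname{tr}(\Sigma^{-1}T)>4np$ have negligible $w$-mass.

Every other $T$ with $P(T)>0$ equals $Y^\top Y$ for an integer $Y$ with $\|Y\|_F^2\le4Knp\sigma^2$. There are at most $(C\sigma)^{np}$ such $Y$.

The density $w$ is largest at $T=2\nu\Sigma$. Stirling's formula gives
$$\max w\le C^{np}(\sigma n^{1/4})^{-p^2}\le C^{np}\sigma^{-pn_*}.$$
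The remaining mass is therefore at most $(C^n\sigma^{n-n_*})^p$. This is negligible because $n_*-n\ge\eta n$. ∎

### A.3 Proof of Theorem 3

In this proof, $\|t\|$ is the distance from $t$ to $\mathbb Z$. For a vector $\xi$, put $\|\xi\|^2=\sum_a\|\xi_a\|^2$.

**Step 1: A random pair of records.** Let $s=R^2/(8p)$ and $\ell=\lceil2s\rceil$. Let $u,v\in\mathbb Z^p$ be independent, with independent coordinates. Each coordinate is a sum of $\ell$ independent variables that equal $\pm1$ with probability $s/(2\ell)$ each, and $0$ otherwise. It has variance $s$, and its characteristic function at $2\pi t$ lies in $[0,e^{-8s\|t\|^2}]$.

Set $x=u+v$ and $x'=u-v$. By Markov's inequality, both have norm at most $R$ with probability at least $1/2$. Moreover,
$$D:=xx^\top-x'x'^\top=2(uv^\top+vu^\top).$$

Let $\mathcal S$ be the set in the theorem, and let $f(T)=\Pr[W=T]^{1/2}\,\mathbf 1_{\mathcal S}(T)$. A frequency $\alpha\in\mathbb T$ pairs with $D$ as
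$$\sum_{i\le j}\alpha_{ij}D_{ij}=v^\top\theta u,\qquad \theta_{ij}=2\alpha_{ij}\ (i\ne j),\quad \theta_{ii}=4\alpha_{ii}.$$
The map $\alpha\mapsto\theta$ preserves Haar measure. Writing $\theta_j$ for row $j$, define
$$\Phi(\theta)=\mathbb Ee^{2\pi i\,v^\top\theta u},\qquad\text{so that}\qquad0\le\Phi(\theta)\le\mathbb E_u\,e^{-8s\sum_j\|\theta_j\cdot u\|^2}.$$
We have $\int|\hat f|^2\le1$ and $|\hat f|^2\le|\mathcal S|$. For any fixed $0<\beta<1$, Parseval's identity gives
$$\mathbb E\sum_Tf(T)f(T+D)\le\beta+|\mathcal S|\operatorname{vol}\{\Phi\ge\beta\}. \tag{11}$$
Constants below may depend on $\beta$.

**Step 2: Structure of the large frequencies.** Suppose $\Phi(\theta)\ge\beta$. Then $\sum_j\|\theta_j\cdot u\|^2\le Cp/R^2$ with probability at least $\beta/2$. Condition on this event and apply Markov's inequality, first over $j$ and then over $u$. At least $(1-\eta/2)p$ rows $\xi=\theta_j$ satisfy
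$$\Pr\big[\|\xi\cdot u\|\le C_1/R\big]\ge\beta/4, \tag{12}$$
for a constant $C_1\ge1$.

Let $h=\lfloor R/(6C_1)\rfloor$. On the event in (12),
$$\Big|\frac1h\sum_{t=1}^he^{2\pi it\,\xi\cdot u}\Big|^2\ge\frac14.$$
Taking expectations gives
$$\frac1h\sum_{|t|<h}e^{-8s\|t\xi\|^2}\ge\frac\beta{16}.$$

So at least $cR$ integers $t\in[1,R]$ satisfy $\|t\xi\|^2\le Cp/R^2$. One of them is at least $cR$, and two of them differ by some $q\le C$. By the triangle inequality, $\xi$ belongs to the fixed set
$$\mathcal E=\bigcup_{1\le q\le C,\ cR\le t\le R}\big\{\xi:\|q\xi\|^2+\|t\xi\|^2\le Cp/R^2\big\}.$$

**Step 3: Their volume.** Fix $q,t$, and divide $[0,1]$ into $t$ equal intervals. On each, the integral of $e^{-R^2\|tz\|^2}$ is at most $\sqrt\pi/(Rt)$.

The function $e^{-R^2\|qz\|^2}$ has integral at most $\sqrt\pi/R$ and total variation at most $2q$. Its suprema over the intervals therefore sum to at most $t\sqrt\pi/R+2q\le C$. Hence
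$$\int_0^1e^{-R^2(\|qz\|^2+\|tz\|^2)}\,dz\le C/R^2.$$
Markov's inequality and a union bound give $\operatorname{vol}\mathcal E\le R\,(C/R^2)^p$.

Finner's inequality [18] applies to events determined by independent variables, where each variable is used by at most two events. It bounds the probability of their intersection by the product of the square roots of their probabilities. Each entry of a symmetric matrix belongs to at most two rows. Summing over the possible sets of rows in Step 2,
$$\operatorname{vol}\{\Phi\ge\beta\}\le2^p(\operatorname{vol}\mathcal E)^{(1-\eta/2)p/2}\le R^{-(1-\eta/2-o(1))p^2}.$$

The last term in (11) therefore tends to zero. Since $\beta$ was arbitrary, the left side of (11) tends to zero as well. Some pair $x,x'$ of norm at most $R$ thus has $\sum_Tf(T)f(T+D)=o(1)$. For this pair,
$$1-d_{\mathrm{TV}}\big(W+xx^\top,\,W+x'x'^\top\big)\le\sum_Tf(T)f(T+D)+2\Pr[W\notin\mathcal S]=o(1).\qquad∎$$
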